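# Counting the Outliers of the Standardized Adjacency Matrix in Degree-Corrected Graph Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malinas, Song and Hero test for communities in a Degree-Corrected Stochastic Block Model by standardizing each entry of the adjacency matrix. A model with $k$ communities has a mean of rank at most $k$, so one expects the standardized matrix to have about $k-1$ outlying eigenvalues. However, entrywise standardization does not preserve rank. In this paper, we count the outliers when the expected degrees have a density. We (1) prove that their number has order $\log n$, where $n$ is the number of nodes, even for two communities, (2) determine the leading constant for every positive definite connectivity matrix and for almost every other one, and (3) evaluate this constant in several cases. The constant is a matrix-valued condenser capacity, and it depends on the model only through the supports of the normalized degrees in the $k$ communities.

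## I. Introduction

Spectral methods for network data rest on a simple picture. A suitably centered adjacency matrix has a bulk of eigenvalues produced by noise and a few outliers produced by communities. The presence of an outlier shows that there are communities, and the number of outliers shows how many.

In the Degree-Corrected Stochastic Block Model (DCSBM) [2], the entries of the adjacency matrix $A$ have unequal variances, and the bulk has no simple description. Malinas, Song and Hero [1] therefore work with

$$
(\hat B)_{ij}=\frac{(A)_{ij}-\hat y_i\hat y_j}{\sqrt{\hat y_i\hat y_j(1-\hat y_i\hat y_j)}},\qquad \hat y=\frac{A\mathbf 1}{\sqrt{\mathbf 1^TA\mathbf 1}},
$$

which estimates a scaled Wigner ensemble when there is one community. They describe the transformation as retaining the eigenstructure that carries the communities, and they motivate their test by the theory of low-rank perturbations of Wigner ensembles.

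This suggests a question: *how many outliers does $\hat B$ have when there are $k$ communities?* The usual picture predicts $k-1$. We show that the number is unbounded, and we find its asymptotics. Our contributions are as follows.

1. We prove that $\hat B$ has order $\log n$ outliers whenever the expected degrees have a density and the model does not reduce to one community.
2. For a fixed connectivity matrix that is positive definite or generic, we prove that the count is $(\frac14\mathcal C+o(1))\log n$. Here $\mathcal C$ is a minimal Dirichlet energy among matrix fields that commute locally.
3. We express $\mathcal C$ through elliptic integrals when the degree supports are nested intervals, and through a free boundary problem when $k=3$.

Section II defines the model, and Section III reviews related work. Section IV states the main results, Section V evaluates the constant, and Section VI concludes. The main results are proved in the Appendix (Section VII).

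## II. Preliminaries

As in the simulations of [1], we generate the degree parameters from independent weights. Fix $k\ge2$ and a symmetric $k\times k$ matrix $P$ with positive entries. Let $(\varphi(i),X_i)$, $i\in[n]$, be independent copies of a bounded random pair in $[k]\times(0,\infty)$, with every label having positive probability. Put

$$
m_\mu=\mathbb E\big[X_1\mathbb 1\{\varphi(1)=\mu\}\big],\qquad \rho=\frac{Pm}{\sqrt{m^TPm}},\qquad y_i=\rho_{\varphi(i)}X_i .
$$

The *normalized degree* $y_i$ is the quantity estimated by $\hat y_i$.

**Definition II.1 (Model).** Fix $s\in[0,1/2)$ and let

$$
(\bar A)_{ij}=X_iX_j\big(\rho\rho^T+n^{-s}(P-\rho\rho^T)\big)_{\varphi(i)\varphi(j)} .
$$

Given the labels and weights, $A$ is symmetric with independent entries $(A)_{ij}\sim\mathrm{Bern}((\bar A)_{ij})$ for $i\le j$. We assume that

- the numbers $X_iX_jP_{\varphi(i)\varphi(j)}$ are bounded by a constant less than one;
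- given $\varphi(i)=\mu$, the variable $y_i$ has a density that is positive almost everywhere on $E_\mu$ and zero elsewhere, where $E_\mu\subset(0,1)$ is a finite union of nondegenerate compact intervals.

After the weights are normalized within each community, this is the DCSBM of [1]. The basic case is $s=0$. Positive $s$ weakens the communities without changing the $y_i$. The requirement $E_\mu\subset(0,1)$ makes $\hat B$ well defined for large $n$. We write $E=\bigcup_\mu E_\mu$ and $r=k-1$.

Let $v_1,\dots,v_k\in\mathbb R^r$ be the unit vertices of a regular simplex centered at the origin. Since $(P-\rho\rho^T)m=0$, there is a unique symmetric $r\times r$ matrix $J$ with

$$
m_\mu m_\nu(P_{\mu\nu}-\rho_\mu\rho_\nu)=v_\mu^TJv_\nu .
$$

We call $J$ the *contrast*. It vanishes exactly when $P$ has rank one, which is the one-community case. If $P$ is positive definite, then so is $J$, by the Cauchy–Schwarz inequality. This includes the matrix used in the simulations of [1]. Varying $J$ with $m$ and $\rho$ fixed leaves the $y_i$ unchanged.

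**Definition II.2 (Outliers).** The standardized noise is

$$
(Z)_{ij}=\frac{(A)_{ij}-(\bar A)_{ij}}{\sqrt{y_iy_j(1-y_iy_j)}} .
$$

For fixed $t>0$ and $\tau\ge0$, let $\mathrm{Out}_n^\pm$ be the number of eigenvalues $\lambda$ of $n^{-1/2}\hat B$ with

$$
\pm\lambda>n^{-1/2}\|Z\|+tn^\tau ,
$$

and let $\mathrm{Out}_n=\mathrm{Out}_n^++\mathrm{Out}_n^-$.

With $\tau=0$ we count the eigenvalues that exceed the noise level by a fixed margin. Positive $\tau$ gives information about their sizes. When $J=0$, the matrix $Z$ is the matrix $B$ of [1], and the noise level tends to $2$.

## III. Related Work

*a) Standardized Adjacency Matrices:* Entrywise standardization was used for block models without degree correction by Bickel and Sarkar [3] and Lei [4]. Hu, Chen and Zhu [5] give a recent analysis of the plug-in error. In these works the divisor is constant on blocks, so a block signal keeps bounded rank when the number of blocks is fixed. Normalizations by diagonal matrices [7], [8] also preserve rank. The perturbation theory [6] invoked in [1] assumes a fixed rank.

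*b) Inhomogeneous Noise:* The closest statistical work that we know is that of Guionnet, Ko, Krzakala and Zdeborová [9]. They observe that entrywise standardization moves the variance profile onto the signal, and they give a condition for the largest eigenvalue to leave the bulk. Their concern is the detection threshold, while ours is the number of eigenvalues that leave.

*c) Eigenvalues of Analytic Kernels:* For scalar kernels and restriction operators on Hardy spaces, the link between exponential decay and condenser capacity is classical; see Widom [10], Fisher and Micchelli [11], and Parfenov [12]. The cases of Theorem IV.2 with $k=2$ or with equal supports reduce to this scalar theory, and we do not claim them as new.

In general, our problem leads to a kernel of displacement rank $r$. The inequality of Beckermann and Townsend [13] then gives an upper bound with $r\,\mathrm{cap}(E)$ in place of $\mathcal C$. We obtain the exact constant, which can be smaller by a factor arbitrarily close to $r$ (Proposition V.1(b)).

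*d) Hermitian Metrics:* Our upper bound uses Donaldson's functional [14], [15], and we prove the properties of it that we need. Our lower bound takes a large-parameter limit of Hermitian metrics. Such limits are studied, as maps into buildings, by Katzarkov, Noll, Pandit and Simpson [16].

## IV. Outliers of the Transformed Matrix

### A. Analysis Under the Alternative Hypothesis

If $\hat y$ is replaced by $y$, then $\hat B$ becomes $Z+S$, where

$$
(S)_{ij}=n^{-s}\,\frac{\sqrt{y_iy_j}}{q_{\varphi(i)}q_{\varphi(j)}}\cdot\frac{v_{\varphi(i)}^TJv_{\varphi(j)}}{\sqrt{1-y_iy_j}},\qquad q_\mu=m_\mu\rho_\mu. \tag{1}
$$

The kernel $(1-xy)^{-1/2}$ has infinite rank. Up to bounded weights, $n^{s-1}S$ is a sampled version of the operator

$$
(\mathcal K_Jg)_\mu(x)=\sum_{\nu=1}^k\int_{E_\nu}\frac{v_\mu^TJv_\nu}{\sqrt{1-xy}}\,g_\nu(y)\,\mathrm dy
$$

on $\bigoplus_\mu L^2(E_\mu)$. Let $\mathcal N_J^\pm(L)$ be the number of eigenvalues of $\pm\mathcal K_J$ above $e^{-2L}$, and let $\mathcal N_J=\mathcal N_J^++\mathcal N_J^-$. The difficulty in counting these eigenvalues is that the $k$ components live on different sets but are coupled by the relation $\sum_\mu v_\mu=0$.

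### B. A Capacity for Several Communities

Let $\mathbb D$ be the unit disc. A *field* is a Lipschitz map $u$ from $\overline{\mathbb D}$ to the Hermitian $r\times r$ matrices. Its energy is

$$
\mathcal E(u)=\frac1{2\pi}\int_{\mathbb D}\|\nabla u\|_F^2 .
$$

We call $u$ *locally commuting* if every $z_0\in\mathbb D$ has a neighborhood on which $u(z)$ commutes with $u(z_0)$.

**Definition IV.1 (Capacity).** A field $u$ is *admissible* if

1. $0\preceq u\preceq I$, and $u=0$ on $\partial\mathbb D$;
2. $u(x)v_\mu=v_\mu$ for all $\mu\in[k]$ and $x\in E_\mu$;
3. $u$ is locally commuting.

The capacity $\mathcal C=\mathcal C(E_1,\dots,E_k)$ is the infimum of $\mathcal E(u)$ over admissible fields.

The classical condenser capacity $\mathrm{cap}(F)$ is the infimum of $\mathcal E(g)$ over Lipschitz functions $g:\overline{\mathbb D}\to[0,1]$ that equal one on $F$ and zero on $\partial\mathbb D$.

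### C. Main Results

**Theorem IV.2.** The following hold as $L\to\infty$.

(a) If $J$ is positive or negative definite, then $\mathcal N_J(L)/L\to\mathcal C$. The same is true for every symmetric $J$ outside a Lebesgue null set that depends only on $E_1,\dots,E_k$.

(b) If $E_1=\dots=E_k$, and $J$ has $r_+$ positive and $r_-$ negative eigenvalues, then $\mathcal N_J^\pm(L)/L\to r_\pm\,\mathrm{cap}(E)$.

(c) For every $J\ne0$, $\mathcal N_J(L)\asymp L$.

*Proof.* See Section VII-B. ∎

**Theorem IV.3 (Number of outliers).** Let $A$ be as in Definition II.1, and suppose that $\kappa=(1-2s-2\tau)/4$ is positive. The following hold almost surely.

(a) If $J$ is definite, or lies outside the null set of Theorem IV.2(a), then

$$
\frac{\mathrm{Out}_n}{\log n}\longrightarrow\kappa\,\mathcal C(E_1,\dots,E_k).
$$

(b) If $E_1=\dots=E_k$, then $\mathrm{Out}^\pm_n/\log n\to\kappa\,r_\pm\,\mathrm{cap}(E)$ for every $J$.

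(c) For every $J\neq0$, $\mathrm{Out}_n\asymp\log n$.

*Proof.* See Section VII-C. ∎

Once the supports $E_\mu$ are given, the limit in (a) does not depend on the contrast, the community proportions, or the degree densities. Part (c) with a small $\tau>0$ also shows that the test of [1] has asymptotic power one against every such alternative.

*Remark 1.* The growth comes entirely from the factor $1-\hat y_i\hat y_j$. For any diagonal matrix $D$, the matrix $D(A-\hat y\hat y^T)D$ differs from its noise part $D(A-\bar A)D$ by a matrix of rank at most $k+1$. It therefore has at most $k+1$ outliers.

## V. Evaluating the Constant

**Proposition V.1.**

(a) $\mathrm{cap}(E)\le\mathcal C\le r\,\mathrm{cap}(E)$. In particular $0<\mathcal C<\infty$, and $\mathcal C=\mathrm{cap}(E_1\cup E_2)$ when $k=2$.

(b) If $E_1\supseteq\dots\supseteq E_k$, then $\mathcal C=\sum_{\mu=1}^{k-1}\mathrm{cap}(E_\mu)$.

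(c) If $k=3$, then

$$
\mathcal C=\inf\frac1\pi\int_{\mathbb D}\Big(|\nabla g|^2+\sum_{\mu=1}^3|\nabla h_\mu|^2\Big).
$$

The infimum is over real Lipschitz functions vanishing on $\partial\mathbb D$ such that $h_\mu\ge0$ and $h_\mu h_\nu=0$ for $\mu\ne\nu$. On $E_\mu$ we require $g+h_\mu=1$ and $h_\nu=0$ for $\nu\ne\mu$.

*Proof.* By Lemma VII.1, the energy of an admissible field is the sum of the energies of its ordered eigenvalues.

(a) The largest eigenvalue equals one on $E$, which gives the lower bound. The fields $gI$ give the upper bound.

(b) For $j\le r$, the vectors $v_1,\dots,v_j$ are independent, so the $j$th largest eigenvalue equals one on $E_j$. This gives the lower bound. For the upper bound, apply the Gram–Schmidt process to $v_1,\dots,v_r$. In the resulting basis take $u=\mathrm{diag}(g_1,\dots,g_r)$, where $g_j$ is a test function for $\mathrm{cap}(E_j)$.

(c) Write the eigenvalues of an admissible $u$ as $g\pm h$ with $h\ge0$. The top eigenspace is constant on each component of $\{h>0\}$. Let $h_\mu=h$ on the components where it is spanned by $v_\mu$, and let $h_\mu=0$ elsewhere. These functions satisfy the constraints and cost at most $\mathcal E(u)$.

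Conversely, the field $gI+\sum_\mu h_\mu(2v_\mu v_\mu^T-I)$ is locally commuting, and its energy is the displayed integral. Truncating its eigenvalues to $[0,1]$ makes it admissible and does not increase the energy. ∎

Part (c) is a segregation problem of the kind studied in [17]: the three communities compete for disjoint regions of the disc.

For an interval, Grötzsch's formula [18] reads

$$
\mathrm{cap}([a,b])=\frac{2\,\mathsf K(h)}{\pi\,\mathsf K(\sqrt{1-h^2})},\qquad h=\frac{b-a}{1-ab},
$$

where $\mathsf K(h)=\int_0^{\pi/2}(1-h^2\sin^2\theta)^{-1/2}\mathrm d\theta$. Thus, if every $E_\mu$ equals $[a,b]$, $J$ is invertible and $s=\tau=0$, then

$$
\mathrm{Out}_n\sim(k-1)\,\frac{\mathsf K(h)}{2\pi\,\mathsf K(\sqrt{1-h^2})}\,\log n .
$$

The ratio of elliptic integrals takes every positive value. A two-community network can therefore have asymptotically more outliers than a network with a hundred communities and a narrower range of degrees.

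*Remark 2.* The null set in Theorem IV.2(a) can contain invertible matrices. Take $k=3$, $E_2=E_3\subset E_1$, and an invertible $J$ with $v_1^TJv_1=0$. Let $\Pi$ project onto the last two components. Then $\mathcal K_J=\Pi\mathcal K_J+(I-\Pi)\mathcal K_J\Pi$. Each term factors through two copies of the scalar restriction operator to $E_2$, or through their adjoint. Equation (8) below, applied with $k=2$, gives $\mathcal N_J(L)\le(8\,\mathrm{cap}(E_2)+o(1))L$. The constant here is less than $\mathcal C$ when $\mathrm{cap}(E_1)>7\,\mathrm{cap}(E_2)$.

## VI. Conclusion

Entrywise standardization makes the null noise homogeneous, but it spreads the community signal over logarithmically many eigenvalues. The presence of these outliers still detects communities. Their number is governed by a capacity of the degree supports and does not estimate $k$. We have not classified the exceptional indefinite contrasts. For indefinite contrasts with unequal supports, it also remains to determine how the outliers divide between the two signs.

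## VII. Appendix

### A. Notation and Conventions

Constants $c,C>0$ may change from line to line, and $b=\max E<1$. We write $\sigma_j$ for singular values in decreasing order. The symbol $\lambda_j^\pm(K)$ denotes the $j$th largest positive eigenvalue of $\pm K$, or zero if there is none. The Wirtinger derivatives are $\partial$ and $\bar\partial$. Standard potential theory is used as in [19].

Let $\mathcal H$ be the Hardy space of row vectors $f(z)=\sum_{l\ge0}f_lz^l$ with $f_l\in\mathbb C^{1\times r}$ and $\|f\|^2=\sum_l|f_l|^2$. Define $R:\mathcal H\to\bigoplus_\mu L^2(E_\mu)$, $R_n:\mathcal H\to\mathbb C^n$ and $|f|_E$ by

$$
(Rf)_\mu(x)=f(x)v_\mu,\qquad (R_nf)_i=\frac{\sqrt{y_i}\,f(y_i)v_{\varphi(i)}}{\sqrt n\,q_{\varphi(i)}},\qquad |f|_E=\max_\mu\max_{E_\mu}|fv_\mu| .
$$

Both $\|Rf\|$ and $\|R_nf\|$ are at most $C|f|_E$.

Write $(1-x)^{-1/2}=\sum_lc_lx^l$, so that $(2l+1)^{-1}\le c_l\le1$, and set $\mathcal Jf=\sum_lc_lf_lJz^l$. By (1) and the definition of $\mathcal K_J$,

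$$
\mathcal K_J=R\mathcal JR^*,\qquad S=n^{1-s}R_n\mathcal JR_n^* . \tag{2}
$$

For $x\in E$ and a nonzero column vector $w$, define the Blaschke–Potapov factor

$$
\beta_{x,w}(z)=I+(\psi_x(z)-1)\frac{ww^*}{|w|^2},\qquad\psi_x(z)=\frac{z-x}{1-xz}.
$$

It is contractive on $\mathbb D$ and unitary on $\partial\mathbb D$.

Given points $x_i\in E_{\mu_i}$, $i\in[N]$, put $\Theta_0=I$, $w_i=\Theta_{i-1}(x_i)v_{\mu_i}$ and $\Theta_i=\beta_{x_i,w_i}\Theta_{i-1}$. By induction, $\mathcal H\Theta_i$ is the common kernel of the functionals $f\mapsto f(x_j)v_{\mu_j}$, $j\le i$. On $\mathcal H\Theta_{i-1}$, the $i$th functional has norm $|w_i|(1-x_i^2)^{-1/2}$. The Gram determinant of the functionals is therefore

$$
\Gamma_N:=\det\Big[\frac{v_{\mu_i}^Tv_{\mu_j}}{1-x_ix_j}\Big]_{i,j=1}^N=\prod_{i=1}^N\frac{|w_i|^2}{1-x_i^2}. \tag{3}
$$

If some $w_i$ vanishes, the recursion stops and $\Gamma_N=0$.

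### B. Proof of Theorem IV.2

The main step is to show that the largest possible value of $\Gamma_N$ is $\exp(-N^2/\mathcal C+o(N^2))$.

#### 1) Useful Lemmas

For a field $u$, let $a_1\le\dots\le a_r$ be its eigenvalues, and let $\Pi^t_z$ be the spectral projection of $u(z)$ for $(t,\infty)$. For $0<\eta<1$, put $\phi_\eta(t)=\min\{t/(1-\eta),1\}$.

**Lemma VII.1.** A field $u$ is locally commuting if and only if $\Pi_z^t$ is constant near $z_0\in\mathbb D$ whenever $t$ is not an eigenvalue of $u(z_0)$. In that case:

(i) almost everywhere, $u$ commutes with its partial derivatives and $\|\nabla u\|_F^2=\sum_j|\nabla a_j|^2$;

(ii) for every real Lipschitz function $\phi$, the field $\phi(u)$ is locally commuting and $\mathcal E(\phi(u))\le\mathrm{Lip}(\phi)^2\mathcal E(u)$.

*Proof.* The projection $\Pi_z^t$ is continuous near $z_0$, and commuting projections at distance less than one coincide. Conversely, if these projections are constant, then $u(z)$ commutes with every spectral projection of $u(z_0)$.

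For (i), take a point $z_0$ where $u$ and all the $a_j$ are differentiable. A partial derivative $u'$ at $z_0$ commutes with $u(z_0)$. Diagonalizing both shows that the corresponding derivatives of the $a_j$ are the eigenvalues of $u'$. Part (ii) follows from the inequality $\|\phi(U)-\phi(V)\|_F\le\mathrm{Lip}(\phi)\|U-V\|_F$ for Hermitian matrices. ∎

**Lemma VII.2.** Let $R_1,R_2$ be compact operators defined on $\mathcal H$, with $\|R_1f\|\le a\|R_2f\|+\varepsilon\|f\|$ for all $f$ and $\varepsilon\le1$. Then

$$
\lambda_j^\pm(R_1\mathcal JR_1^*)\le2a^2\lambda_j^\pm(R_2\mathcal JR_2^*)+\varepsilon\|\mathcal J\|(3\|R_1\|+2).
$$

*Proof.* We use Douglas's factorization argument [20]. The map $(\sqrt2aR_2f,\sqrt2\varepsilon f)\mapsto R_1f$ is a contraction. Hence $R_1-\sqrt2\varepsilon V_2=\sqrt2aV_1R_2$ for some contractions $V_1,V_2$. Conjugation by $V_1$ does not increase $\lambda_j^\pm$, and Weyl's inequality completes the proof. ∎

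**Lemma VII.3.** Fix $\eta,D>0$. For all large $L$ and all $f\in\mathcal H$,

$$
|f|_E\le e^{\eta L}\|Rf\|+e^{-DL}\|f\| .
$$

Almost surely, for all large $n$, the same holds with $L=\log n$ and $R_n$ in place of $R$.

*Proof.* Let $p$ be the Taylor polynomial of $f$ of degree $d=\lceil D'L\rceil$, where $b^{D'}<e^{-D-\eta}$. Since $|f-p|_E\le Cb^d\|f\|$, it suffices to prove $|p|_E\le Ce^{\eta L/2}\|Rp\|$, and likewise for $R_n$.

Remez's inequality [21] states the following. A real polynomial of degree at most $2d$ that is bounded by one on all but a fraction $\theta\le1/2$ of an interval is bounded by $e^{Cd\sqrt\theta}$ on the whole interval. Apply this to $|pv_\mu|^2$ on an interval of $E_\mu$ where $|p|_E$ is attained. The subset on which $|pv_\mu|\ge e^{-\eta L/2}|p|_E$ has length at least $c$, independently of $p$ and $L$. This proves the first claim.

This subset is a union of $O(d)$ intervals. Since the density is positive almost everywhere, a node has label $\mu$ and normalized degree in the subset with probability at least some $c'>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely the empirical frequency differs from this probability by $O(d\sqrt{\log n/n})$, uniformly over such sets. This proves the second claim. ∎

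#### 2) Upper Bound for the Gram Determinant

A *metric* is a Lipschitz map $H$ from $\overline{\mathbb D}$ to the positive definite matrices. Write $H=T^*T$, where $T$ is upper triangular with positive diagonal, and let $\alpha=(\bar\partial T)T^{-1}$. In these coordinates Donaldson's functional is

$$
M(H)=\int_{\mathbb D}\Big(\frac1{2\pi}\sum_j|\nabla\log T_{jj}|^2+\frac1\pi\sum_{j<l}|\alpha_{jl}|^2\Big).
$$

It is nonnegative and conformally invariant.

**Lemma VII.4.** (i) If the metrics $H_0,H_1$ agree on $\partial\mathbb D$, and $G$ is holomorphic and invertible near $\overline{\mathbb D}$, then

$$
M(G^*H_1G)-M(G^*H_0G)=M(H_1)-M(H_0).
$$

(ii) If $u$ is admissible, then $M(e^{-2Lu})=L^2\mathcal E(u)$.

*Proof.* Consider a smooth path of smooth metrics with fixed boundary values. Put $X=\dot TT^{-1}$, $\gamma=(\partial T)T^{-1}$ and $\mathsf DY=\bar\partial Y+[Y,\alpha]$. Then

$$
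\dot\alpha=\mathsf DX,\qquad H^{-1}\partial H=T^{-1}(\alpha^*+\gamma)T,\qquad H^{-1}\dot H=T^{-1}(X+X^*)T .
$$

The matrix

$$
\Omega=\mathsf D(\alpha^*+\gamma)=T\,\bar\partial(H^{-1}\partial H)\,T^{-1}=(T^*)^{-1}\big(\partial\bar\partial H-\bar\partial H\,H^{-1}\partial H\big)T^{-1}
$$

is Hermitian. The integrand of $\pi M$ is $\|\alpha\|_F^2+\sum_j|\alpha_{jj}|^2$. The matrices $\dot\alpha$ and $\gamma$ are upper triangular, and $\gamma_{jj}=\overline{\alpha_{jj}}$. Integration by parts therefore gives

$$
\begin{aligned}
\pi\dot M&=2\,\mathrm{Re}\int\mathrm{tr}\big(\dot\alpha(\alpha^*+\gamma)\big)=-\int\mathrm{tr}\big((X+X^*)\Omega\big)\\
&=-\int\mathrm{tr}\big(H^{-1}\dot H\,\bar\partial(H^{-1}\partial H)\big).
\end{aligned}\tag{4}
$$

Replacing $H$ by $G^*HG$ conjugates both factors in the last trace by $G$. Integrating along the segment from $H_0$ to $H_1$ proves (i) for smooth metrics. For smooth $u$ vanishing on $\partial\mathbb D$, (4) gives

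$$
M(e^{-2Lu})=-\frac2\pi\int_0^L\!\!\int_{\mathbb D}\mathrm{tr}\big(\bar\partial u\;e^{2tu}\,\partial e^{-2tu}\big)\,\mathrm dt .
$$

Both identities extend to Lipschitz data by approximation, uniformly and in $W^{1,2}$, using compactly supported approximants for $H_1-H_0$ and for $u$. For admissible $u$, Lemma VII.1 gives $e^{2tu}\partial e^{-2tu}=-2t\,\partial u$. Since $\mathrm{tr}(\bar\partial u\,\partial u)=\frac14\|\nabla u\|_F^2$, part (ii) follows. ∎

The next lemma measures the effect on $M$ of removing one Blaschke–Potapov factor from a metric.

**Lemma VII.5.** Let $H$ be a metric equal to $I$ on $\partial\mathbb D$, let $x\in E$, and let $0<\delta<1$. Let $\xi$ be a rational column vector without poles in $\overline{\mathbb D}$, with $\xi(x)\ne0$ and $\xi^*H\xi\le e^{-2L}$ on $\{|\psi_x|=\delta\}$. Put $\beta=\beta_{x,\xi(x)}$. Then there is a metric $H^+$, equal to $I$ on $\partial\mathbb D$, such that $\beta^*H^+\beta\preceq H$ and

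$$
M(H^+)\le M(H)-2L-2\log|\xi(x)|+\log(1/\delta).
$$

*Proof.* By conformal invariance, a constant unitary rotation (Lemma VII.4(i) with $H_0=I$), and a rescaling of $\xi$, we may assume that $x=0$ and $\xi(0)=e_1$. Then $\beta=\mathrm{diag}(z,1,\dots,1)$.

*A constant direction.* For a metric $F=T^*T$ and $0<\varepsilon<1$, put $\chi=z/\max\{|z|,\varepsilon\}$. Let $F_\varepsilon$ be the metric with triangular factor $\mathrm{diag}(\chi,1,\dots,1)\,T\beta^{-1}$. Then $\beta^*F_\varepsilon\beta\preceq F$, with equality for $|z|\ge\varepsilon$.

This operation divides $T_{11}$ by $\max\{|z|,\varepsilon\}$ and multiplies $\alpha_{1l}$, $l>1$, by $\chi$. The other terms of $M$ are unchanged. If $\langle F\rangle_\varepsilon$ denotes the mean of $\log F_{11}$ on $|z|=\varepsilon$, we obtain

$$
M(F_\varepsilon)=M(F)+\langle F\rangle_\varepsilon-\langle F\rangle_1+\log\frac1\varepsilon-\frac1\pi\int(1-|\chi|^2)\sum_{l>1}|\alpha_{1l}|^2. \tag{5}
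$$

The last integral is nonnegative and tends to zero with $\varepsilon$.

*Straightening $\xi$.* Write $\xi=g\tilde\xi$, where $\tilde\xi$ has coprime polynomial entries and $\tilde\xi(0)=e_1$. The scalar $g$ is holomorphic near $\overline{\mathbb D}$, and $g(0)=1$. Since $\mathbb C[z]$ is a principal ideal domain, $\tilde\xi$ is the first column of a polynomial matrix $G$ with constant nonzero determinant. Multiplying on the right by $G(0)^{-1}$, we may take $G(0)=I$. Then $\tilde G=\beta G\beta^{-1}$ is also polynomial and invertible. Define

$$
F=G^*HG,\qquad H^{(\varepsilon)}=(\tilde G^{-1})^*F_\varepsilon\tilde G^{-1},\qquad H^+=H^{(\delta)} .
$$

We have $\beta^*H^{(\varepsilon)}\beta\preceq H$, with equality for $|z|\ge\varepsilon$. In particular, $H^+=I$ on $\partial\mathbb D$.

*Comparison as $\varepsilon\to0$.* We claim that $M(H^{(\varepsilon)})-M(H_\varepsilon)\to0$. The two metrics agree for $|z|\ge\varepsilon$, and the disc $|z|<\varepsilon$ contributes $O(\varepsilon^2)$ to $M(H_\varepsilon)$.

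To find its contribution to $M(H^{(\varepsilon)})$, substitute $z=\varepsilon\zeta$ and multiply the metric on both sides by the constant positive diagonal matrix $\beta(\varepsilon)$. Neither step changes the integral. The resulting metric on $|\zeta|\le1$ is $Y^*Y$, where $F=T^*T$ and

$$
Y=\big[\beta(\zeta)T(\varepsilon\zeta)\beta(\zeta)^{-1}\big]\big[\beta(\zeta)G(\varepsilon\zeta)^{-1}\beta(\zeta)^{-1}\big].
$$

In Lipschitz norm, the second bracket tends to $I$ and the first tends to $\beta(\zeta)T(0)\beta(\zeta)^{-1}$. This limit is holomorphic and upper triangular with constant positive diagonal, so its integrand vanishes. The claim follows.

Lemma VII.4(i), the claim and (5) now give

$$
\begin{aligned}
M(H^+)&=M(H_\varepsilon)+M(F_\delta)-M(F_\varepsilon)+o(1)\\
&\le M(H)+\langle F\rangle_\delta+\log(1/\delta)+\langle H\rangle_\varepsilon-\langle F\rangle_\varepsilon+o(1).
\end{aligned}
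$$

Since $F(0)=H(0)$, we have $\langle H\rangle_\varepsilon-\langle F\rangle_\varepsilon\to0$. Finally, $F_{11}=\xi^*H\xi/|g|^2$, so Jensen's formula yields $\langle F\rangle_\delta\le-2L$. ∎

**Proposition VII.6.** For each $\mathcal C'>\mathcal C$ there is a constant $C$ such that $\Gamma_N\le C^Ne^{-N^2/\mathcal C'}$ for every $N$ and every choice of points.

*Proof.* Choose an admissible $u$ with $\mathcal E(u)<\mathcal C'$, and replace it by $\phi_\eta(u)$ for a small $\eta$. By Lemma VII.1, the energy stays below $\mathcal C'$, and now $uv_\mu=v_\mu$ on a neighborhood of $E_\mu$. Choose $\delta$ so that this neighborhood contains $\{|\psi_x|\le\delta\}$ for all $\mu$ and $x\in E_\mu$.

We may assume that $\Gamma_N\ne0$. Starting from $H_0=e^{-2Lu}$, we construct metrics $H_i$, equal to $I$ on $\partial\mathbb D$, with $\Theta_i^*H_i\Theta_i\preceq H_0$. Given $H_{i-1}$, the vector $\xi=\Theta_{i-1}v_{\mu_i}$ satisfies

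$$
\xi^*H_{i-1}\xi\le v_{\mu_i}^TH_0v_{\mu_i}=e^{-2L}\quad\text{on }\{|\psi_{x_i}|=\delta\},
$$

so we may take $H_i=H_{i-1}^+$. Summing the inequalities of Lemma VII.5 and using Lemma VII.4(ii), we find

$$
0\le M(H_N)\le L^2\mathcal C'-2LN-2\sum_i\log|w_i|+N\log(1/\delta).
$$

Set $L=N/\mathcal C'$ and apply (3). ∎

#### 3) Lower Bound for the Gram Determinant

We now choose the points greedily, as for Leja sequences. Let $(x_{N+1},\mu_{N+1})$ attain

$$
e^{-L_N}=\max_\mu\max_{x\in E_\mu}|\Theta_N(x)v_\mu| .
$$

The maximum is positive because $\det\Theta_N$ has finitely many zeros.

**Proposition VII.7.** We have $\limsup L_N/N\le1/\mathcal C$. Consequently, the greedy points satisfy $\Gamma_N\ge\exp(-N^2/\mathcal C-o(N^2))$.

*Proof.* The second assertion follows from the first and (3). Write $L=L_N$ and $\Theta=\Theta_N$, and suppose that $N/L\to\gamma<\infty$ along a subsequence. Fix $0<\eta<1$. We construct an admissible field of energy at most $\gamma/(1-\eta)^2$, which shows that $\gamma\ge\mathcal C$.

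*Step 1: Adding derivatives.* Since $x_i\le b$ and $N=O(L)$, we have $\|\Theta(z)\|\le e^{CL\varepsilon}$ for $|z|\le1+\varepsilon$ and all $\varepsilon$ below a fixed constant. By the two-constants theorem, $|\Theta v_\mu|\le e^{-(1-\eta)L}$ on a neighborhood of $E_\mu$ that does not depend on $N$.

Let $\Lambda$ be a large constant, let $d=\lceil L\rceil$, and put $\Theta^{[j]}=(\Lambda L)^{-j}\partial^j\Theta$. Apply Cauchy's estimate on circles of radius $e^2j/(\Lambda L)$. For $\Lambda$ large enough and $0\le j\le d$, it gives

$$
\|\Theta^{[j]}\|\le e^{-j}\ \text{ on }\overline{\mathbb D},\qquad|\Theta^{[j]}v_\mu|\le e^{-j}e^{-(1-\eta)L}\ \text{ on }E_\mu .
$$

Let $\Phi$ be the tall holomorphic matrix obtained by stacking $\Theta^{[0]},\dots,\Theta^{[d-1]}$ and $e^{-L}I$. Since $\|\Theta^{[d]}\|\le e^{-L}$, we have $|\Phi'w|\le\Lambda L|\Phi w|$ for every vector $w$. Hence, on $\overline{\mathbb D}$,

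$$
|\Phi(z')w|\le e^{\Lambda L|z-z'|}|\Phi(z)w|. \tag{6}
$$

We also have

$$
\max\{e^{-L}|w|,|\Theta w|\}\le|\Phi w|\le2|w|,\qquad|\Phi v_\mu|\le2e^{-(1-\eta)L}\ \text{ on }E_\mu. \tag{7}
$$

*Step 2: The limiting field.* Put $u_N=-(2L)^{-1}\log(\Phi^*\Phi)$. By (6) and operator monotonicity of the logarithm, $u_N$ is $\Lambda$-Lipschitz in operator norm. Along a further subsequence, $u_N\to u$ uniformly. By (7), $0\preceq u\preceq I$ and $u=0$ on $\partial\mathbb D$.

Suppose that $t$ is not an eigenvalue of $u(z_0)$. Choose $\varepsilon>0$ and a neighborhood of $z_0$, of diameter at most $\varepsilon/\Lambda$, on which $u$ and all $u_N$ with $N$ large have no eigenvalue in $[t-\varepsilon,t+\varepsilon]$. Let $\Pi^t_{N,z}$ denote the spectral projections of $u_N$. For $z,z'$ in this neighborhood and a unit vector $w$ in the range of $\Pi^t_{N,z}$, (6) gives

$$
e^{-L(t-\varepsilon)}\,|(I-\Pi^t_{N,z'})w|\le|\Phi(z')w|\le e^{-Lt}.
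$$

Letting $N\to\infty$ yields $(I-\Pi^t_{z'})\Pi^t_z=0$. By symmetry $\Pi_z^t=\Pi_{z'}^t$, so $u$ is locally commuting.

Similarly, (7) gives $|(I-\Pi^t_{N,x})v_\mu|\le2e^{-(1-\eta-t)L}$ for $x\in E_\mu$. Thus $v_\mu$ lies in the spectral subspace of $u(x)$ for $[1-\eta,1]$, and $\phi_\eta(u)$ is admissible. It remains to show that $\mathcal E(u)\le\gamma$.

*Step 3: The energy.* Let $U_p=a_1+\dots+a_p$ be the sum of the $p$ smallest eigenvalues of $u$. It is the uniform limit of $-L^{-1}\log\|\wedge^p\Phi\|$, so it is superharmonic. It vanishes on $\partial\mathbb D$, and is therefore the Green potential of the positive measure $\omega_p=-\Delta U_p/2\pi$.

By (7), $\|\wedge^r\Phi\|\ge|\det\Theta|=\prod_i|\psi_{x_i}|$. For $b<\theta<1$, the mean of $U_r$ on $|z|=\theta$ is consequently at most $\gamma\log(1/\theta)$. The same mean is at least $\omega_r(\{|z|\le\theta\})\log(1/\theta)$. Hence $\omega_r(\mathbb D)\le\gamma$.

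Lemma VII.1, summation by parts in the eigenvalue index, and Green's identity give

$$
\mathcal E(u)=\frac1{2\pi}\sum_p\int\nabla a_p\cdot\nabla(U_p-U_{p-1})=\int a_r\,\mathrm d\omega_r-\sum_{p<r}\int(a_{p+1}-a_p)\,\mathrm d\omega_p\le\gamma .
$$

Green's identity applies because each test function $g$ here is nonnegative, Lipschitz and zero on $\partial\mathbb D$. It is thus the increasing limit, also in $W^{1,2}$, of the compactly supported functions $(g-\varepsilon)_+$. ∎

#### 4) Proof of Main Result

*The restriction operator.* Write $\sigma_j(R)=e^{-\ell_j}$. We first prove that

$$
\ell_j\sim j/\mathcal C. \tag{8}
$$

The operator $RR^*$ has kernel $v_\mu^Tv_\nu/(1-xy)$. Fredholm's formula gives

$$
\prod_{j\le N}\sigma_j(R)^2\le\mathrm{tr}\wedge^N(RR^*)=\frac1{N!}\int\Gamma_N,
$$

where the integral is over all $N$-tuples of labeled points. By Proposition VII.6, $\sum_{j\le N}\ell_j\ge(1-o(1))N^2/(2\mathcal C)$.

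For the reverse bound, let $V_Nf=(f(x_i)v_{\mu_i})_{i\le N}$ be evaluation at the greedy points. Then $\prod_j\sigma_j(V_N)^2=\Gamma_N$. Lemma VII.3 and the min–max principle give, for every $\eta>0$ and all large $N$,

$$
\sigma_j(V_N)\le\sqrt N\big(e^{\eta N-\ell_j}+e^{-3N/\mathcal C}\big).
$$

Proposition VII.7 therefore implies

$$
\sum_{j\le N}\min\{\ell_j,3N/\mathcal C\}\le(1+o(1))\frac{N^2}{2\mathcal C}.
$$

Using this with $2N$ in place of $N$ shows that $\ell_N\le(2+o(1))N/\mathcal C$, so the minimum can be dropped. Hence $\sum_{j\le N}\ell_j\sim N^2/(2\mathcal C)$. Since $\ell_j$ is nondecreasing, (8) follows.

*Part (a), definite contrasts.* The bounds on $c_l$ give, for every $d$,

$$
\mathcal K_I\preceq RR^*\preceq(2d+1)\mathcal K_I+Cb^{2d}I .
$$

Taking $d$ to be a large multiple of $j$, we obtain $-\log\sigma_j(\mathcal K_I)\sim2j/\mathcal C$. Equivalently, $\mathcal N_I(L)\sim\mathcal CL$. If $\pm J$ is positive definite, then $c\mathcal K_I\preceq\pm\mathcal K_J\preceq C\mathcal K_I$, and the same asymptotics hold for $\mathcal N_J$.

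*Part (a), generic contrasts.* Let $R_0f=R(\sum_l\sqrt{c_l}f_lz^l)$. Then $\mathcal K_J=R_0JR_0^*$, with $J$ acting on each coefficient. Horn's product inequality gives

$$
\prod_{j\le N}\sigma_j(\mathcal K_J)\le\|J\|^N\prod_{j\le N}\sigma_j(\mathcal K_I).
$$

Now fix $J_0$ and let $J=J_0+\theta I$. Compress $\mathcal K_J=\mathcal K_{J_0}+\theta\mathcal K_I$ to the span of the first $N$ eigenvectors of $\mathcal K_I$. The determinant of the compression is $p_N(\theta)\prod_{j\le N}\sigma_j(\mathcal K_I)$, where $p_N$ is monic of degree $N$.

The real numbers within $N^{-3}$ of a root of $p_N$ form a set of measure at most $2N^{-2}$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $N$,

$$
\prod_{j\le N}\sigma_j(\mathcal K_J)\ge N^{-3N}\prod_{j\le N}\sigma_j(\mathcal K_I).
$$

For these $\theta$, we have $-\sum_{j\le N}\log\sigma_j(\mathcal K_J)\sim N^2/\mathcal C$. Monotonicity again gives $-\log\sigma_j(\mathcal K_J)\sim2j/\mathcal C$. Fubini's theorem completes the proof of (a).

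*Part (b).* Here $\mathcal K_J$ is the tensor product of the matrix $(v_\mu^TJv_\nu)$ with the positive operator on $L^2(E)$ whose kernel is $(1-xy)^{-1/2}$. The matrix has $r_+$ positive and $r_-$ negative eigenvalues. By (a) with $k=2$, the scalar operator has $(\mathrm{cap}(E)+o(1))L$ eigenvalues above $e^{-2L}$. This proves (b).

*Part (c).* The upper bound follows from $\sigma_j(\mathcal K_J)\le C\sigma_j(R)$ and (8).

For the lower bound, define $R'$ like $R$, with every $E_\mu$ replaced by $E$. If $\|f\|=1$, then $f$ and $f'$ are uniformly bounded on $|z|\le(1+b)/2$. Hence $|f|_E\le C\|Rf\|^{2/3}$. The two-constants theorem on that disc gives $\|R'f\|\le C\|Rf\|^\theta$ for some $\theta>0$. Consequently, for all $f$ and $0<\varepsilon\le1$,

$$
\|R'f\|\le C\varepsilon^{-1/\theta}\|Rf\|+\varepsilon\|f\| .
$$

Choose a sign with $r_\pm>0$. By (b), $\lambda_j^\pm(R'\mathcal JR'^*)\ge e^{-Cj}$. Lemma VII.2, with $\varepsilon$ a small multiple of $e^{-Cj}$, gives $\lambda_j^\pm(\mathcal K_J)\ge e^{-C'j}$. This proves (c). ∎

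### C. Proof of Theorem IV.3

All estimates below hold almost surely for large $n$. Put $\varepsilon_n=\sqrt{\log n/n}$. Apply Hoeffding's inequality to the empirical versions of the $m_\mu$, and conditionally to the rows of $A$. Since $(P-\rho\rho^T)m=0$, this gives $\max_i|\hat y_i-y_i|\le C\varepsilon_n$. We also have $\|A-\bar A\|\le C\sqrt n$, by the norm bound for symmetric matrices with independent, bounded, centered entries [22, Corollary 4.4.8].

Let $D_l=\mathrm{diag}(y_i^{l-1/2})$, $\hat D_l=\mathrm{diag}(\hat y_i^{l-1/2})$ and $\theta=(1+b)/2$. Then

$$
\|D_l\|+\|\hat D_l\|\le C\theta^l,\qquad\|\hat D_l-D_l\|\le C\varepsilon_n\theta^l .
$$

Expanding the denominator of $\hat B$ gives

$$
\hat B=\sum_lc_l\hat D_l(A-\bar A)\hat D_l+S+\sum_lc_l\Delta_l,
$$

where

$$
\Delta_l=\hat D_l(\bar A-\hat y\hat y^T)\hat D_l-D_l(\bar A-yy^T)D_l .
$$

The first sum differs from $Z$ by $O(\varepsilon_n\sqrt n)$ in norm, and $\|Z\|=O(\sqrt n)$. Each $\Delta_l$ has rank at most $2k+2$ and norm at most $Cn\varepsilon_n\theta^l$. For a large $C$, the terms with $l>C\log\log n$ therefore sum to $o(\sqrt n)$. By (2),

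$$
n^{-1/2}\hat B=n^{-1/2}Z+n^{1/2-s}R_n\mathcal JR_n^*+\Delta+o(1), \tag{9}
$$

where $\Delta$ is symmetric of rank $O(\log\log n)$ and the error is in operator norm.

Let $\nu_n^\pm(a)$ be the number of eigenvalues of $\pm R_n\mathcal JR_n^*$ above $an^{-2\kappa}$. Since $2\kappa=1/2-s-\tau$, Weyl's inequalities and (9) give

$$
\nu_n^\pm(C)-O(\log\log n)\le\mathrm{Out}_n^\pm\le\nu_n^\pm(t/2)+O(\log\log n).
$$

Fix $0<\eta<\kappa$. By Lemma VII.3,

$$
\|R_nf\|\le Cn^{\eta/2}\|Rf\|+Cn^{-1}\|f\|,
$$

and the same holds with $R$ and $R_n$ exchanged. Apply Lemma VII.2 in both directions. Since $n^{-1}=o(n^{-2\kappa})$, we obtain, for each fixed $a>0$,

$$
\mathcal N_J^\pm\big((\kappa-\eta)\log n\big)\le\nu_n^\pm(a)\le\mathcal N_J^\pm\big((\kappa+\eta)\log n\big).
$$

Divide by $\log n$, apply Theorem IV.2, and let $\eta\to0$ along a sequence. This proves all three parts. ∎
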